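\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Quantitative inconsistent feasibility in random order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cyclic projections onto finitely many nonempty closed convex sets in a Hilbert space are asymptotically regular even if the sets have no common point, and they admit a uniform polynomial rate. We study the iteration in which the sets are chosen independently and uniformly at random. Without assuming that an invariant measure exists, we prove that the laws of the iterates are asymptotically regular in the quadratic Wasserstein metric, with a rate $\exp(\eps^{-2+o(1)})$ which depends only on the number of sets and on their distances to the starting point. An example with three sets shows that the exponent $2$ is optimal. In each fixed finite dimension, there is a polynomial rate. We also show that the worst-case variance of the $n$th iterate has order $n/(\log n)^{1+o(1)}$.
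\end{abstract}

\section{Introduction}

A self-mapping of a metric space is {\it asymptotically regular}, in the sense of Browder and Petryshyn \cite{BroPet66}, if along each of its orbits the distance between consecutive points tends to zero. This property is meaningful even when the mapping has no fixed points, so it can describe the long-run behaviour of an algorithm applied to a problem without solutions.

The standard example is {\it inconsistent feasibility}. Take nonempty closed convex subsets $C_1,\ldots,C_m$ of a Hilbert space $H$, whose intersection may be empty. The zero displacement conjecture of \cite{BauBorLew97}, settled by Bauschke \cite{Bau03}, asserts that the product of metric projections $P_{C_m}\cdots P_{C_1}$ is asymptotically regular. The theorem was extended to firmly nonexpansive mappings with approximate fixed points in \cite{BauMarMofWan12}, and to averaged ones by Bauschke and Moursi \cite{BauMou20}.

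These results also have a quantitative form. A {\it rate of asymptotic regularity} assigns to each $\eps>0$ an index from which on consecutive points of the orbit are at most $\eps$ apart. By the methods of proof mining, Kohlenbach \cite{Koh19} obtained such rates for projections and firmly nonexpansive mappings, and Sipo\c s \cite{Sip22} obtained them for averaged mappings. For projections, the rates are polynomial in $1/\eps$. They are also uniform: they involve only $m$ and a bound $b$ on the distances from the starting point $x$ to the sets.

Projection methods are often run in random order. One then puts $X_0:=x$ and $X_n:=P_{C_{\xi_n}}X_{n-1}$, where the indices $\xi_n$ are independent and uniformly distributed. The laws $\mu_n$ of the points $X_n$ form an orbit of a Markov operator which is nonexpansive for the quadratic Wasserstein metric $W_2$, and this operator takes over the role of the cyclic product. Its fixed points, the invariant measures, were studied by Hermer, Luke and Sturm. They proved that random iterations of averaged mappings converge in law if the space is Euclidean and an invariant measure exists \cite[Theorem 2.9]{HerLukStu23}. For affine subspaces, the orbits are known to be bounded in finite dimension \cite{Mes96} and, under a regularity assumption, in Hilbert space \cite{BauTun26}. In general, however, the orbits may escape to infinity. As far as we know, no counterpart of Bauschke's theorem, with or without a rate, has been given for this situation.

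We provide such a counterpart and determine the order of its optimal rate. We show that there is a $c$ depending only on $m$ such that, for all $n\geq16$,
$$W_2(\mu_n,\mu_{n+1})^2\leq b^2\,\frac{e^{c\sqrt{\log\log n}}}{\log n}\qquad\text{and}\qquad \E\|X_n-\E X_n\|^2\leq cb^2\,\frac{n\log\log n}{\log n}$$
(Theorems~\ref{thm-main} and~\ref{thm-var}). We also construct three sets in $\ell^2$ for which the two quantities are $(\log n)^{-1+o(1)}$ and $n(\log n)^{-1+o(1)}$, respectively (Theorem~\ref{thm-sharp}). Thus the uniformity of the rates of Kohlenbach and Sipo\c s survives randomization, but their polynomial order does not: the best uniform rate is $\exp(\eps^{-2+o(1)})$. A polynomial rate is recovered if dependence on the dimension is allowed (Proposition~\ref{prop-dim}).

The variance bound holds for every finite family of averaged gradient steps of nonnegative convex functions, so it covers stochastic gradient descent with constant step size on such losses. The rates of asymptotic regularity hold for such a family if it consists of projections or contains the identity. We do not treat averaged mappings which are not of gradient type.

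Elementary arguments give $\|X_n-x\|=O(b\sqrt n)$. Since repeating a projection has no effect, they also show that $\mu_n$ and $\mu_{n+1}$ are $O(n^{-1/2})$ apart in total variation. The unmatched mass has to be moved by about $\sqrt n$ steps, though, so these facts yield only $W_2(\mu_n,\mu_{n+1})=O(b)$. What has to be shown is that the iteration does not diffuse like a random walk. We first control its fluctuations in a single direction in Proposition~\ref{prop-dir}. Stretching the index sequence at random then gives the variance bound. Proposition~\ref{prop-block} compares two orbits over a block of steps, up to the variance and an antisymmetric term. Hilbert's inequality controls that term on all time scales at once, which leads to Theorem~\ref{thm-energy} and from there to the rate. For the lower bound, we make three projections keep a record of the random choices.

\section{Main results}

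We first fix the setting. Throughout, $H$ is a real Hilbert space, $m\geq2$ and $\alpha\in(0,1)$.

\begin{definition}
Mappings $R_1,\ldots,R_m:H\to H$ form an {\bf $\alpha$-gradient family} if $R_i=id_H-\nabla f_i$, where each $f_i:H\to[0,\infty)$ is convex and differentiable with a $2\alpha$-Lipschitz gradient. We then put $F:=f_1+\ldots+f_m$. The family is {\bf lazy} if all its members are metric projections or if one of them is the identity.
\end{definition}

For projections we take $f_i=\dist(\cdot,C_i)^2/2$ and $\alpha=1/2$, so that $F(x)\leq mb^2/2$. Other examples are relaxed projections with parameter in $(0,2)$, and proximal mappings of nonnegative proper lower semicontinuous convex functions. We shall use the standard estimates (see \cite[Theorem 18.15]{BauCom17})
\begin{equation}\label{e-smooth}
\frac1{4\alpha}\|\nabla f_i(y)-\nabla f_i(y')\|^2\leq f_i(y')-f_i(y)-\langle\nabla f_i(y),y'-y\rangle\leq\alpha\|y-y'\|^2.
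\end{equation}
As $f_i\geq0$, the second one gives $\|\nabla f_i\|^2\leq4\alpha f_i$. The first one gives
\begin{equation}\label{e-av}
\|R_iy-R_iy'\|^2\leq\|y-y'\|^2-\frac{1-\alpha}\alpha\|\nabla f_i(y)-\nabla f_i(y')\|^2,
\end{equation}
which says that $R_i$ is $\alpha$-averaged.

Fix an $\alpha$-gradient family and $x\in H$. Let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[m]:=\{1,\ldots,m\}$. Put $X_0:=x$ and $X_n:=R_{\xi_n}X_{n-1}$, and let $\mu_n$ be the law of $X_n$. For a random vector $Z$ we write $\Var Z:=\E\|Z-\E Z\|^2$. For finitely supported laws $\mu$ and $\nu$, the number $W_2(\mu,\nu)^2$ is the minimum of $\E\|Z-Z'\|^2$ over all pairs with $Z\sim\mu$ and $Z'\sim\nu$. It is jointly convex in $(\mu,\nu)$. Applying the same random mapping to both members of a pair shows that $W_2(\mu_n,\mu_{n+k})$ is nonincreasing in $n$.

The letter $c$ stands for positive constants depending only on $m$ and $\alpha$, which may change from line to line. If $F(x)=0$, the orbit is constant and all our upper bounds are trivial. Otherwise, on replacing $f_i$ by $f_i(\rho\,\cdot)/\rho^2$ and $x$ by $x/\rho$, where $\rho^2=F(x)$, we may assume that $F(x)=1$.

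The next lemma plays the part that quantitative rectangularity plays in \cite{Sip22}.

\begin{lemma}\label{l-basic}
Put $u_i:=2f_i-\frac12\|\nabla f_i\|^2$, so that $2(1-\alpha)f_i\leq u_i\leq2f_i$. Then for all $i$ and all $y$, $y'\in H$ we have $F(R_iy)\leq cF(y)$ and
\begin{align}
\|R_iy-y'\|^2-\|y-y'\|^2&\leq u_i(y')-u_i(y)+\langle\nabla f_i(y),\nabla f_i(y')\rangle\label{e-basic}\\
&\leq cf_i(y')-(1-\alpha)f_i(y).\label{e-anchor}
\end{align}
Moreover, for all $s\leq t$ and all bounded stopping times $\tau$,
\begin{equation}\label{e-growth}
\|X_t-X_s\|^2\leq c(t-s)F(X_s),\qquad \E\sum_{j<\tau}F(X_j)\leq cF(x)\,\E\tau.
\end{equation}
\end{lemma}

\begin{proof}
Put $g:=\nabla f_i(y)$ and $g':=\nabla f_i(y')$. By \eqref{e-smooth}, we have $f_j(R_iy)\leq f_j(y)+\|\nabla f_j(y)\|\|g\|+\|g\|^2\leq9F(y)$ for each $j$. The left side of \eqref{e-basic} is
$$2\langle g,y'-y\rangle+\|g\|^2\leq2f_i(y')-2f_i(y)-\tfrac12\|g-g'\|^2+\|g\|^2,$$
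and the last expression is the right side of \eqref{e-basic}. For \eqref{e-anchor}, use
$$\langle g,g'\rangle\leq4\sqrt{f_i(y)f_i(y')}\leq(1-\alpha)f_i(y)+\frac4{1-\alpha}f_i(y').$$
Iterating \eqref{e-anchor} with $y':=X_s$ gives the first part of \eqref{e-growth}. With $y':=x$ we get
$$\E\left[\|X_{j+1}-x\|^2\mid\xi_1,\ldots,\xi_j\right]-\|X_j-x\|^2\leq cF(x)-\frac{1-\alpha}mF(X_j).$$
For the second part, multiply this by the indicator of $\{j<\tau\}$, take expectations and sum over $j$.
\end{proof}

In particular, $\Var X_n\leq cnF(x)$. In a single direction, this can be improved by a power of $n$.

\begin{proposition}\label{prop-dir}
There is a $\kappa\in(0,1/8]$, depending only on $m$ and $\alpha$, such that for all $e\in H$ and $n\geq1$,
$$\Var\langle e,X_n\rangle\leq cn^{1-\kappa}\|e\|^2F(x).$$
\end{proposition}

\begin{proof}
Assume that $\|e\|=F(x)=1$. For $\lambda\geq1$, put $\phi(\lambda):=\E\sum_{t=0}^n(F(X_t)-\lambda)_+$. Split the set $\{t\leq n:F(X_t)>\lambda\}$ into maximal intervals. One of them begins at $s\leq n$ exactly when $s\geq1$ and $F(X_{s-1})\leq\lambda<F(X_s)$. In that case $F(X_s)\leq c\lambda$, and the length of the interval is a bounded stopping time for the iteration restarted at $X_s$. We apply \eqref{e-growth} conditionally and sum over $s$, obtaining
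$$\phi(\lambda)\leq c_1\lambda\,\E\,|\{t\leq n:F(X_t)>\lambda\}|=-c_1\lambda\phi'(\lambda).$$
Here $c_1\geq1$ depends only on $m$ and $\alpha$, and $\phi'$ is the right derivative of the piecewise linear function $\phi$. Hence $\phi(\lambda)\leq\phi(1)\lambda^{-1/c_1}\leq cn\lambda^{-1/c_1}$.

Put $\kappa:=1/(8c_1)$. Regard $X_0,\ldots,X_n$ as functions of the word $w=(\xi_1,\ldots,\xi_n)$, and let $\Omega$ be the set of words with
$$\sum_{t=0}^n\left(F(X_t(w))-n^{1/4}\right)_+\leq n^{1-\kappa}.$$
By Markov's inequality, $\PP(\Omega)\geq1-cn^{-\kappa}$. Two applications of \eqref{e-anchor} show that for all $i$, $j$, $y$ and $y'$,
$$\|R_iy-R_jy'\|^2\leq\|y-R_jy'\|^2+cF(R_jy')\leq\|y-y'\|^2+c(F(y)+F(y')).$$
So if $w$, $w'\in\Omega$ differ in at most $n^{5/8}$ places, then
$$\|X_n(w)-X_n(w')\|^2\leq c\left(n^{5/8}n^{1/4}+n^{1-\kappa}\right)\leq cn^{1-\kappa}.$$

Let $M$ be a median of $T:=\langle e,X_n\rangle$. We may assume $n$ to be so large that $\Omega\cap\{T\leq M\}$ and $\Omega\cap\{T\geq M\}$ both have probability at least $1/4$. By the bounded differences inequality \cite{McD89}, the words at Hamming distance more than $r$ from a set $A\subseteq[m]^n$ have probability at most $e^{-r^2/(2n)}/\PP(A)$. Taking $r:=n^{5/8}$, we get that $(T-M)^2\leq cn^{1-\kappa}$ outside an event of probability at most $cn^{-\kappa}$. On that event, $(T-M)^2\leq cn$ by \eqref{e-growth}.
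\end{proof}

To pass to all directions at once, we compare the index sequence with a slightly stretched copy of itself.

\begin{theorem}\label{thm-var}
Put, for all $n\geq1$, $\eta(n):=\log\log(3n)/\log(3n)$. Then for every $\alpha$-gradient family, every $x\in H$ and every $n\geq1$,
$$\Var X_n\leq cn\eta(n)F(x).$$
\end{theorem}

\begin{proof}
Assume that $F(x)=1$ and that $n$ is large. The vector $Z:=R_{\xi_1}\cdots R_{\xi_n}x$ has law $\mu_n$. Let $1,\chi_1,\ldots,\chi_{m-1}$ be an orthonormal basis of the real functions on $[m]$ with the uniform probability. For a set $A=\{j_1<\ldots<j_r\}$ of positive integers and $a\in[m-1]^r$, put $\chi_{A,a}:=\prod_l\chi_{a_l}(\xi_{j_l})$. These random variables are orthonormal, and
$$Z-\E Z=\sum_{\emptyset\neq A\subseteq[n]}\sum_a\chi_{A,a}\,z_{A,a}$$
for some $z_{A,a}\in H$. Omitting the $j$th factor of $Z$ produces a vector which does not depend on $\xi_j$ and whose mean square distance from $Z$ is at most $c\,\E F(X_{n-j})$. The same number therefore bounds $\sum_{A\ni j}\sum_a\|z_{A,a}\|^2$. Summing over $j$, we get
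\begin{equation}\label{e-degree}
\sum_{A,a}|A|\,\|z_{A,a}\|^2\leq cn.
\end{equation}

Let $d\geq1$ be an integer and put $L:=\lfloor\log_2n\rfloor+1$. To each dyadic interval of integers $I=(p2^q,(p+1)2^q]$, where $p\geq0$ and $0\leq q<L$, attach a variable $\zeta_I$ which is uniform on $[0,1/(dL)]$. Let $\zeta$ be uniform on $[0,1)$. We take these variables independent of each other and of the indices. For $0\leq j\leq n$, put
$$\sigma(j):=j+\left\lfloor\zeta+\sum_I|I\cap[1,j]|\,\zeta_I\right\rfloor.$$
Then $\sigma(0)=0$, and each increment of $\sigma$ is $1$ or $2$, the latter with probability at most $1/d$. Put
$$Z':=R_{\xi_{\sigma(1)}}R_{\xi_{\sigma(2)}}\cdots R_{\xi_{\sigma(n)}}x,\qquad Z'':=R_{\xi_1}R_{\xi_2}\cdots R_{\xi_{\sigma(n)}}x,$$
where the second product has $\sigma(n)$ factors. By nonexpansiveness and \eqref{e-growth}, $\|Z''-Z\|^2\leq c(\sigma(n)-n)$. Applying \eqref{e-anchor} at each factor of $Z''$ which is missing from $Z'$, we get
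$$\|Z''-Z'\|^2\leq c\sum_{j:\,\sigma(j)-\sigma(j-1)=2}F\left(R_{\xi_{\sigma(j)}}R_{\xi_{\sigma(j+1)}}\cdots R_{\xi_{\sigma(n)}}x\right).$$
Given $\sigma$, the argument of $F$ has law $\mu_{n-j+1}$. It follows that $\E\|Z-Z'\|^2\leq cn/d$. As $Z'$ also has law $\mu_n$,
\begin{equation}\label{e-corr}
\Var Z=\frac12\E\|Z-Z'\|^2+\E\langle Z-\E Z,Z'-\E Z\rangle\leq\frac{cn}d+\sum_{A,B,a}\PP(\sigma(A)=B)\langle z_{A,a},z_{B,a}\rangle,
\end{equation}
where $A$ and $B$ run over nonempty subsets of $[n]$ of equal size. Since $\sigma$ is injective, the Cauchy-Schwarz inequality and \eqref{e-degree} show that the terms with $|A|>d$ contribute at most $cn/d$.

Let now $A=\{j_1<\ldots<j_r\}$ and put $j_0:=0$. The interval $(j_{l-1},j_l]$ contains a dyadic interval $I$ with $|I|\geq(j_l-j_{l-1})/4$. If all the variables except $\zeta_I$ are fixed, then $\sigma(j_1),\ldots,\sigma(j_{l-1})$ are determined, while $\sigma(j_l)$ takes any given value with probability at most $dL/|I|$. Hence
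$$\max_B\PP(\sigma(A)=B)\leq\prod_{l=1}^r\frac{4dL}{j_l-j_{l-1}}.$$
Using $\sum_{j\leq n}1/j\leq L$, we obtain
$$\sum_{|A|\leq d}\sum_{B,a}\PP(\sigma(A)=B)^2\leq\sum_{r=1}^d(4mdL^2)^r\leq(8mdL^2)^d.$$
On the other hand, by Proposition~\ref{prop-dir},
$$\sum_{A,B,a}\langle z_{A,a},z_{B,a}\rangle^2\leq\sum_{A,a}\Var\langle z_{A,a},Z\rangle\leq cn^{1-\kappa}\Var Z\leq cn^{2-\kappa}.$$
By the Cauchy-Schwarz inequality, \eqref{e-corr} now gives
$$\Var Z\leq\frac{cn}d+c(8mdL^2)^{d/2}n^{1-\kappa/2}.$$
Take $d:=\lfloor\kappa\log n/(8\log\log n)\rfloor$. For large $n$ we have $(8mdL^2)^{d/2}\leq(\log n)^{2d}\leq n^{\kappa/4}$, and the result follows.
\end{proof}

The variance does not account for the predictable part of the motion, which we study in blocks of $S\geq1$ steps. Let $\mathcal G$ be the Hilbert space of tuples $G=(g_1,\ldots,g_S)$ of functions $[m]^S\to H$, with $\|G\|^2:=\sum_t\E_w\|g_t\|^2$. Here $\E_w$ is the mean over $w\in[m]^S$. Define on $\mathcal G$ the antisymmetric bilinear form
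$$\omega(G,G'):=\sum_{r,t=1}^S\sgn(t-r)\,\E_w\langle g_t,g'_r\rangle.$$
For $y\in H$, write $Y_0:=y$ and $Y_t:=R_{w_t}Y_{t-1}$, and put
$$G(y):=(Y_{t-1}-Y_t)_{t=1}^S,\quad U(y):=\sum_{t=1}^S\E_wu_{w_t}(Y_{t-1}),\quad v(y):=y-\E_wY_S,\quad V(y):=\Var Y_S.$$
By Lemma~\ref{l-basic} and Theorem~\ref{thm-var},
\begin{equation}\label{e-bounds}
0\leq U(y)\leq cSF(y),\qquad\|G(y)\|^2+\|v(y)\|^2\leq cSF(y),\qquad V(y)\leq cS\eta(S)F(y).
\end{equation}

\begin{proposition}\label{prop-block}
For all $y$, $y'\in H$,
$$\E_w\|Y_S-y'\|^2-\|y-y'\|^2\leq U(y')-U(y)+\omega(G(y),G(y'))+\langle v(y),v(y')\rangle+\frac{V(y)+V(y')}2.$$
\end{proposition}

\begin{proof}
Let $(Y'_t)$ be the orbit of $y'$ under the same word, and write $G(y)=(g_t)$ and $G(y')=(g'_t)$. Since $y'-Y'_{t-1}=\sum_{r<t}g'_r$, we get from \eqref{e-basic} that
\begin{align*}
\|Y_t-y'\|^2-\|Y_{t-1}-y'\|^2&=\|Y_t-Y'_{t-1}\|^2-\|Y_{t-1}-Y'_{t-1}\|^2+2\langle g_t,y'-Y'_{t-1}\rangle\\
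&\leq u_{w_t}(Y'_{t-1})-u_{w_t}(Y_{t-1})+\sum_{r=1}^S(1+\sgn(t-r))\langle g_t,g'_r\rangle.
\end{align*}
Sum over $t$ and average over $w$. Apart from the terms in $U$ and $\omega$, this leaves $\E_w\langle y-Y_S,y'-Y'_S\rangle$, which is at most $\langle v(y),v(y')\rangle+\sqrt{V(y)V(y')}$.
\end{proof}

Clearly $|\omega(G,G')|\leq S\|G\|\|G'\|$. A finer bound uses a discrete Sobolev norm of order $1/2$.

\begin{lemma}\label{l-area}
Define an equivalent Hilbert norm on $\mathcal G$ by
$$\|G\|_*^2:=\sum_{h=1}^S\frac1{h^2}\sum_{t\in\Z}\E_w\|g_{t+1}+\ldots+g_{t+h}\|^2,$$
where $g_t:=0$ for $t\notin[S]$. Then $|\omega(G,G')|\leq\pi^2\|G\|_*\|G'\|_*$.
\end{lemma}

\begin{proof}
Take Fourier transforms in $t$, with frequency $\vartheta\in[-\pi,\pi]$. The form $\omega$ is given by a multiplier of modulus $2|\sum_{h=1}^S\sin h\vartheta|\leq2\min(S,\pi/|\vartheta|)$. The squared norm is given by the weight
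$$\sum_{h=1}^S\frac{\sin^2(h\vartheta/2)}{h^2\sin^2(\vartheta/2)}\geq\frac2{\pi^2}\min\left(S,\frac\pi{|\vartheta|}\right),$$
where we used that each term with $h\leq\pi/|\vartheta|$ is at least $4/\pi^2$. Now apply the Cauchy-Schwarz inequality.
\end{proof}

For the quantity in the next theorem, \eqref{e-growth} gives the bound $c(1+\log n)$, which is the order one would find for a random walk.

\begin{theorem}\label{thm-energy}
For $n\geq1$, let $\En(n)$ be the least nonnegative number such that, for every starting point $x$,
$$\sum_{0\leq s<t\leq n}\frac{\E\|X_t-X_s\|^2}{(t-s)^2}\leq\En(n)\,nF(x).$$
Then $\En(n)\leq e^{c\sqrt{\log\log n}}$ for all $n\geq16$.
\end{theorem}

\begin{proof}
We claim that for $2\leq S\leq n$,
\begin{equation}\label{e-rec}
\En(n)\leq c\left(\En(S)+1+\eta(S)\log n\right).
\end{equation}
Assume that $F(x)=1$. Put $F_s:=\E F(X_s)$ and $\phi_s(h):=\E\|X_{s+h}-X_s\|^2$, so that $\phi_s(h)\leq chF_s$ and $\sum_{s<h}F_s\leq ch$. For $0\leq s<t\leq n$ with $h:=t-s>S$, apply Proposition~\ref{prop-block} to $y:=X_t$ and $y':=X_s$. Take expectations, divide by $h$ and sum over all such pairs. By the Markov property, the left side becomes
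\begin{align*}
\sum_s\sum_{S<h\leq n-s}\frac{\phi_s(h+S)-\phi_s(h)}h&\geq\sum_s\left(\sum_{2S<h\leq n-s}\left(\frac1{h-S}-\frac1h\right)\phi_s(h)-\sum_{S<h\leq2S}\frac{\phi_s(h)}h\right)\\
&\geq S\sum_s\sum_{2S<h\leq n-s}\frac{\phi_s(h)}{h^2}-cSn,
\end{align*}
where $0\leq s\leq n$. We estimate the four contributions to the right side.

For fixed $h$, the terms in $U$ telescope to at most $\frac1h\sum_{s<h}\E U(X_s)\leq cS$, so their total is at most $cSn$. By \eqref{e-bounds}, the terms in $V$ contribute at most $cSn\eta(S)\log n$.

Next, $\E\langle v(X_t),v(X_s)\rangle=\E\langle X_t-X_{t+S},v(X_s)\rangle$. For every $M>S$, \eqref{e-growth} gives
$$\left\|\sum_{h=S+1}^M(X_{s+h}-X_{s+h+S})\right\|=\left\|\sum_{r=1}^S(X_{s+S+r}-X_{s+M+r})\right\|\leq cS\sqrt{MF(X_s)}.$$
By summation by parts, the first sum with the weights $1/h$ inserted has norm at most $c\sqrt{SF(X_s)}$. The same bound holds for $\|v(X_s)\|$, so the terms in $v$ contribute at most $cSn$.

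It remains to treat $\omega$. The sums $\sum_{h=p}^q\sin(h\vartheta)/h$ are bounded by an absolute constant. Hence so is the operator norm of the Toeplitz matrix with entries $1/(t-s)$ for $|t-s|>S$ and $0$ elsewhere; this is a truncated form of Hilbert's inequality. Tensoring this matrix with the operator that represents $\omega$ for the norm $\|\cdot\|_*$, and using antisymmetry and Lemma~\ref{l-area}, we get
$$\sum_{t-s>S}\frac{\omega(G(X_t),G(X_s))}{t-s}=\frac12\sum_{|t-s|>S}\frac{\omega(G(X_t),G(X_s))}{t-s}\leq c\sum_{t=0}^n\|G(X_t)\|_*^2.$$
In the definition of $\|G(y)\|_*^2$, the windows $(t,t+h]$ contained in $[S]$ contribute at most $\En(S)SF(y)$. Since $\sum_{h>j}h^{-2}\leq1/j$, the other windows contribute at most
$$\sum_{j=1}^{S-1}\frac{\E_w\|Y_j-y\|^2+\E_w\|Y_S-Y_{S-j}\|^2}j\leq cSF(y).$$
So the terms in $\omega$ contribute at most $cSn(\En(S)+1)$. After dividing by $S$, we have bounded the part of $\sum\phi_s(h)/h^2$ with $h>2S$ by $n$ times the right side of \eqref{e-rec}.

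The part with $S/2<h\leq2S$ is at most $cn$. A pair $s$, $s+h$ with $h\leq S/2$ lies either in $[0,S]$ or in at least $S/2$ of the intervals $[r,r+S]$ with $1\leq r\leq n$. By the Markov property, these pairs contribute at most
$$\En(S)S+\frac2S\sum_{r=1}^n\En(S)SF_r\leq cn\En(S).$$
This proves \eqref{e-rec}.

Now put $\lambda:=\sqrt{\log\log n}\geq1$ and $n_j:=\lceil\exp(e^{-j\lambda}\log n)\rceil\geq2$. Then $n_0=n$, $n_{\lceil\lambda\rceil}\leq3$ and $\log n_j\leq2e^\lambda\log n_{j+1}$. Thus \eqref{e-rec} gives $\En(n_j)\leq c(\En(n_{j+1})+e^{2\lambda})$, and $\lceil\lambda\rceil$ applications of this inequality yield $\En(n)\leq e^{c\lambda}$.
\end{proof}

Theorem~\ref{thm-energy} supplies a time lag over which the motion is subdiffusive. Laziness, which has not been needed so far, allows us to pass from such a lag to a single step.

\begin{lemma}\label{l-lazy}
If the family is lazy, then for all $n\geq2$ and $k\geq1$,
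$$W_2(\mu_n,\mu_{n+1})^2\leq\frac2kW_2(\mu_n,\mu_{n+k})^2+\frac{ck}{\sqrt n}F(x).$$
\end{lemma}

\begin{proof}
Assume that $F(x)=1$. If the mappings are projections, let $\nu_j$ be the law of the image of $x$ under a uniformly chosen word of length $j+1$ with no two equal neighbours, and put $N:=n-1$. Otherwise, fix a letter whose mapping is the identity, use words of length $j$ in the other letters, and put $N:=n$. In both cases, the letters applied last in a longer word are distributed as a shorter word. So $W_2(\nu_j,\nu_{j'})^2\leq c|j-j'|$, by nonexpansiveness and \eqref{e-growth}.

Identify a finitely supported law $p$ on $\N$ with its generating polynomial $\sum_jp_jz^j$, and put $\nu[p]:=\sum_jp_j\nu_j$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a polynomial. Under the monotone coupling of $p$ and $p'$, the mean distance is $\|(p-p')/(1-z)\|_1$. Hence
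$$W_2(\nu[p],\nu[p'])^2\leq c\,\|(p-p')/(1-z)\|_1.$$
Put $\vp:=\frac1m+(1-\frac1m)z$. Discarding the repeated letters, respectively the identity letters, shows that $\mu_{n+j}=\nu[\vp^{N+j}]$ for all $j\geq0$. Take $p:=\vp^{N+1}$ and $p':=(1-\frac1k)\vp^N+\frac1k\vp^{N+k}$. Then
$$p'-p=\frac1k\sum_{0\leq l<j<k}\vp^{N+l}(\vp-1)^2.$$
Binomial laws are unimodal, so $\|(1-z)\vp^{N+l}\|_1$ is twice the largest coefficient of $\vp^{N+l}$, and hence at most $c/\sqrt n$. Therefore $W_2(\mu_{n+1},\nu[p'])^2\leq ck/\sqrt n$. By convexity, $W_2(\mu_n,\nu[p'])^2\leq W_2(\mu_n,\mu_{n+k})^2/k$. The triangle inequality completes the proof.
\end{proof}

We can now derive the rate.

\begin{theorem}\label{thm-main}
For all $m\geq2$ and $\alpha\in(0,1)$ there is a $c>0$ with the following property. Let $H$ be a Hilbert space, $R_1,\ldots,R_m$ a lazy $\alpha$-gradient family on $H$ and $x\in H$. Then for all $n\geq16$,
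$$W_2(\mu_n,\mu_{n+1})^2\leq\frac{e^{c\sqrt{\log\log n}}}{\log n}F(x).$$
Moreover, for every $\eps>0$ and $r\geq3+F(x)/\eps^2$, we have $W_2(\mu_n,\mu_{n+1})\leq\eps$ whenever
$$n\geq\exp\left(re^{c\sqrt{\log r}}\right).$$
In particular, this holds for the projections onto any nonempty closed convex sets $C_1,\ldots,C_m$, with $F(x)=\frac12\sum_i\dist(x,C_i)^2$.
\end{theorem}

\begin{proof}
For the first assertion, assume that $F(x)=1$. As $W_2(\mu_n,\mu_{n+1})\leq W_2(\mu_0,\mu_1)\leq c$, we may take $n$ large. Put $N:=\lfloor n^{1/4}\rfloor$. For $0\leq s<N$ we have $W_2(\mu_n,\mu_{n+k})^2\leq\E\|X_{s+k}-X_s\|^2$. Averaging over $s$ gives
$$\sum_{k=1}^N\frac{W_2(\mu_n,\mu_{n+k})^2}{k^2}\leq2\En(2N).$$
Since $\sum_{k\leq N}1/k\geq\log N$, some $k\leq N$ satisfies $W_2(\mu_n,\mu_{n+k})^2/k\leq2\En(2N)/\log N$. The first assertion now follows from Lemma~\ref{l-lazy} and Theorem~\ref{thm-energy}, say with the constant $c_2$.

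For the second, it suffices that $\log\log n-c_2\sqrt{\log\log n}\geq\log r$. This is the case when $\sqrt{\log\log n}\geq c_2+\sqrt{\log r}$, so we may take $c:=2c_2+c_2^2$.
\end{proof}

In finite dimension, Proposition~\ref{prop-dir} can replace Theorem~\ref{thm-var}, and the rate becomes polynomial.

\begin{proposition}\label{prop-dim}
There is a $\gamma>0$, depending only on $m$ and $\alpha$, such that if the family is lazy and $D:=\dim H$ is finite, then $W_2(\mu_n,\mu_{n+1})^2\leq cDn^{-\gamma}F(x)$ for all $n\geq1$.
\end{proposition}

\begin{proof}
Assume that $D\geq1$, $n\geq2$ and $F(x)=1$. By Proposition~\ref{prop-dir}, $\Var X_s\leq cDs^{1-\kappa}$ and $V(y)\leq cDS^{1-\kappa}F(y)$. Let $S\leq k\leq N\leq n$, let $(X'_s)$ be an independent copy of $(X_s)$, and put $\psi_s(h):=\E\|X_{s+h}-X'_s\|^2$. Apply Proposition~\ref{prop-block} to $y:=X_{s+h}$ and $y':=X'_s$, take expectations, and average over $0\leq s<N$ and $0\leq h<k$. Since $\psi_s(r)\leq2\E\|X_{s+r}-X_s\|^2+4\Var X_s$, the left side is
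$$\frac1{Nk}\sum_{s<N}\sum_{0\leq r<S}(\psi_s(k+r)-\psi_s(r))\geq\frac Sk\left(\min_{k\leq j<2k}W_2(\mu_n,\mu_{n+j})^2-cS-cDN^{1-\kappa}\right).$$

The terms in $U$ and $V$ contribute at most $cSk/N+cDS^{1-\kappa}$. We have $\E v(X_t)=\E X_t-\E X_{t+S}$ and $\|\E X_{t+j}-\E X_t\|\leq W_2(\mu_0,\mu_j)\leq c\sqrt j$. By independence and telescoping in $h$, the terms in $v$ therefore contribute at most $cS\sqrt{S/k}$.

Put $\Gamma_s:=\E G(X_s)$, so that $\sum_{s<N}\|\Gamma_s\|^2\leq cSN$. By independence and antisymmetry, the term in $\omega$ has expectation $\omega(\Gamma_{s+h}-\Gamma_s,\Gamma_s)$. Start a further orbit from $x$ at time $h$, driven by the indices $\xi_{h+1},\xi_{h+2},\ldots$, and let $\delta_s$ be its mean square distance from $X_{s+h}$ at time $s+h$. Then $\delta_s\leq\delta_0\leq ch$, and Jensen's inequality and \eqref{e-av} give $\|\Gamma_{s+h}-\Gamma_s\|^2\leq c(\delta_s-\delta_{s+S})$. Hence $\sum_s\|\Gamma_{s+h}-\Gamma_s\|^2\leq cSk$. As $|\omega(G,G')|\leq S\|G\|\|G'\|$, the terms in $\omega$ contribute at most $cS^2\sqrt{k/N}$.

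Altogether, there is a $j\in[k,2k)$ with
$$\frac{W_2(\mu_n,\mu_{n+j})^2}j\leq c\left(\frac{DN^{1-\kappa}}k+DS^{-\kappa}+\sqrt{\frac Sk}+S\sqrt{\frac kN}\right).$$
Take $N:=\lfloor n^{1/4}\rfloor$, $k:=\lceil N^{1-\kappa/2}\rceil$ and $S:=\lceil N^{\kappa/8}\rceil$, and apply Lemma~\ref{l-lazy}.
\end{proof}

We turn to the lower bound. The iterates will store a random sequence of signs in three layers. The first layer remembers about $\log\log n$ recent signs, and uses them as an address in the second. The second remembers about $\log n$ recent signs, and uses them as an address in the third. With probability bounded away from zero, each step then fills a new coordinate of the third layer.

\begin{proposition}\label{prop-lower}
For every $\theta\in(0,1)$ there is a $\gamma_\theta>0$ such that, for all sufficiently large integers $\ell$, the following holds. There are three closed convex subsets of a Euclidean space, each meeting the closed unit ball, such that random projections onto them, started at $0$, satisfy
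$$W_2(\mu_n,\mu_{n+1})^2\geq\gamma_\theta\ell^{-1-4\theta}\qquad\text{and}\qquad\Var X_n\geq\gamma_\theta n\ell^{-1-4\theta}$$
whenever $2^{\ell/4}\leq n\leq2^{\ell/2}$.
\end{proposition}

\begin{proof}
We write $c_\theta$ for constants depending only on $\theta$. A power series $1+\sum_{j\geq1}e_j\lambda^j$ with $e_j\in\{-1,0,1\}$ does not vanish identically on $(2^{-\theta},1)$. The set of coefficient sequences is compact, so there are a finite set $\Lambda\subseteq(2^{-\theta},1)$ and a $\delta\in(0,1)$, depending only on $\theta$, such that every such series satisfies
\begin{equation}\label{e-sep}
2\sum_{\lambda\in\Lambda}\frac{1-\lambda}\lambda\Big(1+\sum_{j\geq1}e_j\lambda^j\Big)^2\geq14\delta.
\end{equation}
Put
$$k:=\lceil2\log_2\ell\rceil,\qquad\rho:=\frac\ell{\ell+1},\qquad\beta:=\sqrt\delta\,2^{-\theta k},\qquad a:=\frac\beta{\sqrt{32\ell}}.$$
Call a word in $\{-1,1\}^\ell$ {\it good} if its $\ell-k+1$ blocks of $k$ consecutive letters are pairwise distinct. For an infinite sequence of signs $w=(w_1,w_2,\ldots)$ and a finite word $u$, let $\tau_u$ be the least $\tau\geq0$ such that $(w_{\tau+1},w_{\tau+2},\ldots)$ begins with $u$. Define
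\begin{align*}
y_\lambda(w)&:=\sum_{j\geq1}\lambda^{j-1}w_j&&(\lambda\in\Lambda),\\
p_u(w)&:=\beta\rho^{\tau_u}w_{\tau_u+k+1}&&(u\in\{-1,1\}^k),\\
z_u(w)&:=aw_{\tau_u+\ell+1}&&(u\text{ good}),
\end{align*}
where the last two are $0$ if $u$ does not occur in $w$. These are the coordinates of a point $\Phi(w)=(y(w),p(w),z(w))$ of a Euclidean space $H_0$. Put
$$\psi_0(w):=\frac12\sum_{\lambda\in\Lambda}\frac{1-\lambda}\lambda\left(y_\lambda(w)-\frac{w_1}{1-\lambda}\right)^2,\qquad\psi_1(w):=\frac{\|p(w)\|^2}{2\ell},\qquad\psi:=\psi_0+\psi_1.$$
Distinct words of length $k$ have distinct $\tau_u$, so $\|p(w)\|^2\leq\beta^2(\ell+1)$. Hence $0\leq\psi\leq c_\theta$.

Write $\tilde w:=(w_2,w_3,\ldots)$ and $g:=\Phi(\tilde w)-\Phi(w)$. Let $w'\neq w$, let $t$ be the first index at which $w$ and $w'$ differ, and let $\Delta$ denote the value of a function at $w'$ minus its value at $w$. Put
$$Q_0:=\frac12\sum_{\lambda\in\Lambda}\frac{1-\lambda}\lambda(\Delta y_\lambda)^2,\qquad Q_1:=\frac{\|\Delta p\|^2}{2\ell}.$$
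We claim that
\begin{equation}\label{e-interp}
\langle g,\Delta\Phi\rangle\leq\Delta\psi-\frac{Q_0+Q_1}2\quad\text{if }t\geq2,\qquad\quad\langle g,\Delta\Phi\rangle\leq c_\theta\quad\text{if }t=1.
\end{equation}

The $y$-coordinates of $g$ are $\frac{1-\lambda}\lambda(y_\lambda(w)-\frac{w_1}{1-\lambda})$. Their contribution to the inner product is exactly $\Delta\psi_0-Q_0$ if $t\geq2$, and is at most $c_\theta$ in any case.

The $p$-coordinates of $g$ are $p_u(w)/\ell$, except for $u=(w_1,\ldots,w_k)$, where the error is at most $3\beta$. For this $u$ we have $|\Delta p_u|\leq2\beta$, and $\Delta p_u=0$ if $t>k+1$. So these coordinates contribute $\Delta\psi_1-Q_1$, plus at most $6\beta^2$ if $t\leq k+1$.

The only $z$-coordinate of $g$ which can be nonzero is the one indexed by $(w_1,\ldots,w_\ell)$. It contributes at most $4a^2$, and it contributes only if this word is good and $t\leq\ell+1$.

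The case $t=1$ follows, and it remains to absorb the two errors when $t\geq2$. If $t\leq k+1$, then \eqref{e-sep} and $\lambda^{t-1}\geq2^{-\theta k}$ give $Q_0\geq14\beta^2$, so $6\beta^2+4a^2\leq Q_0/2$. Suppose that $k+1<t\leq\ell+1$ and that $(w_1,\ldots,w_\ell)$ is good. Then $u:=(w_{t-k},\ldots,w_{t-1})$ has $\tau_u=t-k-1$ in both $w$ and $w'$, and there it is followed by opposite signs. Thus $|\Delta p_u|\geq2\beta\rho^\ell\geq2\beta/e$, so $Q_1\geq\beta^2/(4\ell)=8a^2$. This proves \eqref{e-interp}.

For $M\geq1$, put $r(w):=\sqrt{M^2+2\psi(w)}$ and $q(w):=(\Phi(w),Mw_1,r(w))\in H_0\times\R^2$. Let $C_0$ be the closed convex hull of all the points $q(w)$, and put $C_\pm:=H_0\times\{(\pm2M,0)\}$. We have
$$\left\langle(\Phi(\tilde w),2Mw_1,0)-q(w),\,q(w')-q(w)\right\rangle=\langle g,\Delta\Phi\rangle+M^2(w_1w'_1-1)-\Delta\psi+\frac{(\Delta r)^2}2,$$
and $|\Delta r|\leq|\Delta\psi|/M$. If $t\geq2$, then $|\Delta\sqrt\psi|\leq\sqrt{Q_0+Q_1}$ by the triangle inequality, so $(\Delta\psi)^2\leq c_\theta(Q_0+Q_1)$. If $t=1$, the second term on the right is $-2M^2$. By \eqref{e-interp}, we may thus choose $M$, depending only on $\theta$, so that the inner product is never positive. This means that, for all $w$,
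$$P_{C_0}(\Phi(\tilde w),2Mw_1,0)=q(w).$$

Start the iteration at $x:=q(1,1,\ldots)$, whose distance from each of the three sets is at most $c_\theta$. The projections onto $C_\pm$ reset the last two coordinates to $(\pm2M,0)$. The projection onto $C_0$ fixes $q(w)$, and it sends $(\Phi(w),\pm2M,0)$ to $q(\pm1,w_1,w_2,\ldots)$. So the $H_0$-component of $X_n$ is $\Phi(w^{(N_n)})$, where $N_n$ counts the steps up to time $n$ at which $C_0$ is chosen immediately after $C_+$ or $C_-$. The sequence $w^{(0)}$ is $(1,1,\ldots)$, and $w^{(i)}$ is obtained by prefixing a sign to $w^{(i-1)}$. These signs are uniform, independent of each other and independent of $(N_n)$. We have $\PP(N_{n+1}=N_n+1)=2/9$ for $n\geq1$, and $\PP(N_n\geq n/9)\to1$ by the law of large numbers.

Let $K_i$ be the number of good words occurring in $w^{(i)}$, which is the number of nonzero coordinates of $z(w^{(i)})$. It is nondecreasing in $i$. For $i\geq\ell$, the first $\ell$ letters of $w^{(i)}$ fail to form a good word with probability at most $\binom\ell22^{-k}\leq1/2$. They agree with the block at any given later position with probability $2^{-\ell}$. So for large $\ell$,
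$$\E K_i-\E K_{i-1}\geq\tfrac12-i2^{-\ell}\geq\tfrac13\qquad(\ell\leq i\leq2^{\ell/2}+1).$$
For large $\ell$ and $n$ in the stated range, it follows that $\E K_{N_{n+1}}-\E K_{N_n}\geq1/20$ and $\E K_{N_n}\geq n/30$.

The $z$-coordinates of the iterates lie in $\{-a,0,a\}$. So the squared distance between two possible iterates is at least $a^2$ times the difference between their numbers of nonzero $z$-coordinates. This gives $W_2(\mu_n,\mu_{n+1})^2\geq a^2/20$.

A good word $u$ does not end in $k+1$ ones, so each of its occurrences involves at least $\ell-k$ random signs. The probability $\pi_u$ that it occurs in $w^{(N_n)}$ is thus at most $n2^{k-\ell}\leq1/2$, and
$$\Var X_n\geq a^2\sum_u(\pi_u-\pi_u^2)\geq\frac{a^2}2\,\E K_{N_n}\geq\frac{a^2n}{60}.$$
Finally, $a^2\geq\delta\ell^{-1-4\theta}/128$. It remains to translate $x$ to $0$ and to rescale by a factor depending only on $\theta$.
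\end{proof}

Combining these examples, we find that the powers of $\log n$ in Theorems~\ref{thm-var} and~\ref{thm-main} are optimal, even for a single configuration.

\begin{theorem}\label{thm-sharp}
There are three closed convex subsets of $\ell^2$, each meeting the closed unit ball, such that random projections onto them, started at $0$, satisfy
$$W_2(\mu_n,\mu_{n+1})^2=(\log n)^{-1+o(1)}\qquad\text{and}\qquad\Var X_n=n(\log n)^{-1+o(1)}$$
as $n\to\infty$. Consequently, the least rate of asymptotic regularity of $(\mu_n)$ is $\exp(\eps^{-2+o(1)})$ as $\eps\to0$.
\end{theorem}

\begin{proof}
For each $j\geq1$ and each sufficiently large $i\geq1$, take the three sets of Proposition~\ref{prop-lower} for $\theta:=1/(j+1)$ and $\ell:=2^i$, and scale them by $2^{-j}/i$. In the orthogonal sum of the underlying spaces, form the three product sets. They are closed and convex, and they meet the unit ball because $\sum_{i,j}4^{-j}i^{-2}<1$. The projections onto them act componentwise, and passing to a component increases neither $W_2$ nor the variance.

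Fix $j$, and for large $n$ choose $i$ with $2\log_2n\leq2^i<4\log_2n$. The corresponding component shows that $W_2(\mu_n,\mu_{n+1})^2$ and $\Var X_n/n$ are both at least a positive constant, depending on $j$, times $(\log\log n)^{-2}(\log n)^{-1-4/(j+1)}$. As $j$ is arbitrary, the lower bounds follow. The upper bounds are given by Theorems~\ref{thm-main} and~\ref{thm-var}.
\end{proof}

\section{Acknowledgements}

The question was suggested by the uniform rates of \cite{Koh19,Sip22}, and several tools come from elsewhere. The first step of Proposition~\ref{prop-dir} is a version of Gehring's lemma \cite{Geh73}. Playing shifts against Fourier degree, as in Theorem~\ref{thm-var}, is an idea from the lower bounds for edit distance of Khot and Naor \cite{KhoNao06}, Krauthgamer and Rabani \cite{KraRab09}, and Andoni and Krauthgamer \cite{AndKra10}. The map $\sigma$ is modelled on the unpredictable paths of \cite{BenPemPer98,HagMos98}. The form $\omega$ is a relative of the skew operator used for cyclic projections in \cite{AlwBauRevWan21}. Quantitative estimates of the type \eqref{e-sep} may be found in \cite{BorErdKos99}.

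\begin{thebibliography}{99}

\bibitem{AlwBauRevWan21} S. Alwadani, H. H. Bauschke, J. P. Revalski, X. Wang, The difference vectors for convex sets and a resolution of the geometry conjecture. {\it Open J. Math. Optim.} 2, 2021. arXiv:2012.04784.

\bibitem{AndKra10} A. Andoni, R. Krauthgamer, The computational hardness of estimating edit distance. {\it SIAM J. Comput.} 39, 2398--2429, 2010.

\bibitem{Bau03} H. H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular. {\it Proc. Amer. Math. Soc.} 131, 141--146, 2003.

\bibitem{BauBorLew97} H. H. Bauschke, J. M. Borwein, A. S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space. {\it Contemp. Math.} 204, 1--38, 1997.

\bibitem{BauCom17} H. H. Bauschke, P. L. Combettes, {\it Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Second edition, Springer, 2017.

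\bibitem{BauMarMofWan12} H. H. Bauschke, V. Mart\'\i n-M\'arquez, S. M. Moffat, X. Wang, Compositions and convex combinations of asymptotically regular firmly nonexpansive mappings are also asymptotically regular. {\it Fixed Point Theory Appl.} 2012:53, 2012.

\bibitem{BauMou20} H. H. Bauschke, W. M. Moursi, On the minimal displacement vector of compositions and convex combinations of nonexpansive mappings. {\it Found. Comput. Math.} 20, 1653--1666, 2020.

\bibitem{BauTun26} H. H. Bauschke, T. T. Tung, Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544, 2026.

\bibitem{BenPemPer98} I. Benjamini, R. Pemantle, Y. Peres, Unpredictable paths and percolation. {\it Ann. Probab.} 26, 1198--1211, 1998.

\bibitem{BorErdKos99} P. Borwein, T. Erd\'elyi, G. K\'os, Littlewood-type problems on $[0,1]$. {\it Proc. London Math. Soc.} 79, 22--46, 1999.

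\bibitem{BroPet66} F. E. Browder, W. V. Petryshyn, The solution by iteration of nonlinear functional equations in Banach spaces. {\it Bull. Amer. Math. Soc.} 72, 571--575, 1966.

\bibitem{Geh73} F. W. Gehring, The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. {\it Acta Math.} 130, 265--277, 1973.

\bibitem{HagMos98} O. H\"aggstr\"om, E. Mossel, Nearest-neighbor walks with low predictability profile and percolation in $2+\eps$ dimensions. {\it Ann. Probab.} 26, 1212--1231, 1998.

\bibitem{HerLukStu23} N. Hermer, D. R. Luke, A. Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. {\it J. Convex Anal.} 30, 2023. arXiv:2205.15897.

\bibitem{KhoNao06} S. Khot, A. Naor, Nonembeddability theorems via Fourier analysis. {\it Math. Ann.} 334, 821--852, 2006.

\bibitem{Koh19} U. Kohlenbach, A polynomial rate of asymptotic regularity for compositions of projections in Hilbert space. {\it Found. Comput. Math.} 19, 83--99, 2019.

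\bibitem{KraRab09} R. Krauthgamer, Y. Rabani, Improved lower bounds for embeddings into $L_1$. {\it SIAM J. Comput.} 38, 2487--2498, 2009.

\bibitem{McD89} C. McDiarmid, On the method of bounded differences. In: {\it Surveys in Combinatorics, 1989}, Cambridge University Press, 148--188, 1989.

\bibitem{Mes96} R. Meshulam, On products of contractions. {\it Discrete Math.} 154, 307--310, 1996.

\bibitem{Sip22} A. Sipo\c s, Quantitative inconsistent feasibility for averaged mappings. {\it Optim. Lett.} 16, 1915--1925, 2022.

\end{thebibliography}

\end{document}
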